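\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\Fid}{\mathsf F}
\newcommand{\bur}{\mathsf b}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
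\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Rea}{Re}

\title{\textbf{A Freiman Theorem with Quantum Memory\\ in Every Group}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y$ be a finitely supported random element of an arbitrary group,
correlated with a quantum memory $U$, and let
$d=S(Y_1^{-1}Y_2\mid U_1U_2)-S(Y\mid U)$ be the entropy gained by combining
two independent copies. We prove that $(Y,U)$ lies within Ruzsa distance
$Cd\log(2+d)$ of the uniform law on a finite approximate subgroup, which
carries no memory. The constant depends neither on the group nor on the
memory. When $d$ is below an absolute threshold, the approximate subgroup is
a subgroup and the bound is linear in $d$, which is the optimal order.
Consequences include the Breuillard--Green--Tao theorem with quantum side
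information, entropy growth in finite simple groups of Lie type of bounded
rank, and, for small conditional mutual information, linear stability of the
conditional quantum Kac--Bernstein theorem on finite phase spaces of odd
order.
\end{abstract}

\section{Introduction}

The Kac--Bernstein theorem \cite{Kac,Bernstein} and the entropic form of
Freiman's theorem concern the same quantity. For independent, finitely
supported random elements $Y_1,Y_2$ of a group, the Ruzsa distance
\cite{Ruzsa,TaoEntropy} is
\[
\dd[Y_1;Y_2]=S(Y_1^{-1}Y_2)-\tfrac12S(Y_1)-\tfrac12S(Y_2),
\]
where $S$ denotes entropy. In an abelian group without $2$-torsion,
\begin{equation}\label{eq:introKB}
I(Y_1+Y_2:Y_1-Y_2)=\dd[Y_1;Y_2]+\dd[Y_1;-Y_2].
\end{equation}
A Kac--Bernstein theorem describes the zeros of \eqref{eq:introKB}. Inverse
sumset theory describes the laws for which the distance is small, or merely
bounded. In abelian groups a small distance forces proximity to a subgroup
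\cite{GMT}, and a bounded distance forces proximity to a coset progression
\cite{TaoEntropy}. In bounded torsion one obtains a subgroup with linear
bounds at every scale \cite{GGMT1,GGMT2}. In general groups the model objects
are approximate subgroups \cite{TaoProduct}, which were classified by
Breuillard, Green and Tao \cite{BGT}.

Applications in information theory need these statements with side
information. If each $Y_i$ comes with a classical variable $U_i$, little
changes. One selects a good value of $U_1$, applies the inverse theorem to
that conditional law, and concludes by the triangle inequality; see
\cite[Corollary~5.5]{ASSV}.

A quantum memory has no values to select. Hosseini, Zhao and Hayashi
\cite{HZH} overcame this obstacle in the exact bosonic problem. They turned
conditional independence of the beam-splitter outputs into an operator
Bernstein equation and a modular commutation relation, and they classified
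the solutions. Their proof begins with the decomposition of an exact quantum
Markov state, which is not robust \cite{ILW}. Two other natural approaches to
the approximate problem also meet obstructions. Measuring the memory can
destroy an unbounded amount of information (Example~\ref{ex:locking}), and
typical projections for overlapping systems cannot in general be imposed
simultaneously \cite{Collins}.

The closest quantitative work concerns particular abelian groups. Hirche and
Reeb \cite{HR} bounded the entropy gain with quantum side information for the
group of order two. Nasser and Renes \cite{NR} proved polarization to
subgroups for a fixed finite abelian group. Bu, Gu and Jaffe \cite{BGJ} began
an inverse sumset theory for qudit states without memory, and Goodarzi
\cite{Goodarzi} proved direct sumset inequalities in that setting.

We treat all groups and all memories at once. A \emph{source} is a finitely
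supported random element $Y$ of a group $G$, together with a quantum system
$U$ on a separable Hilbert space. Its \emph{doubling} is
\begin{equation}\label{eq:introd}
d=S(Y_1^{-1}Y_2\mid U_1U_2)-S(Y\mid U),
\end{equation}
where $(Y_1,U_1)$ and $(Y_2,U_2)$ are independent copies.
Theorem~\ref{thm:main} produces a finite approximate subgroup $B\subset G$
such that an independent uniform element $Z$ of $B$ satisfies
\begin{equation}\label{eq:intromain}
S(Z^{-1}Y\mid U)-\tfrac12S(Y\mid U)-\tfrac12\log|B|\le Cd\log(2+d),
\end{equation}
with an absolute constant $C$. For small $d$, the set $B$ is a subgroup.
Thus a source of small doubling can be replaced by a finite set with no
memory, and the classical inverse theorems then apply to that set. The left
side of \eqref{eq:intromain} is at least $d/2$ for every $B$. The bound
therefore has the optimal order for $d\le1$, and it is within a logarithm of
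that order in general. We do not know whether the logarithm is necessary.

The proof has three steps. First, an approximate form of the modular relation
shows that the information spectra of one, two and three copies of the source
concentrate near a common value. Second, a moment computation finds many
translates of the source that overlap one fixed state. These overlaps are
only $e^{-O(1+d)}$. They may be caused by a negligible part of the source,
which can be in superposition with the rest and cannot be conditioned away.

The third step removes this difficulty and is the main new ingredient. We
construct a quadratic map that keeps the source almost fixed and squares its
overlap with every reference state, provided that the reference is enlarged
by a factor $e^{O(1+d)}$. We iterate this map $O(\log(2+d))$ times and apply
the moment computation to the last iterate. Reading the iteration backwards
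turns each exponentially small overlap into a constant one.

\textbf{Organization of the paper.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states
the main theorem and derives its consequences. Section~\ref{sec:modular}
proves the concentration estimate, and Section~\ref{sec:amplify} constructs
the quadratic map. Section~\ref{sec:reconstruct} finds the classical set, and
Section~\ref{sec:small} treats small doubling. The appendices pass to an
approximate subgroup and to infinite-dimensional memories.

\section{Preliminaries and Definitions}\label{sec:prelim}

Logarithms are natural. The letters $c,C$ denote positive absolute constants
that may change from line to line.

\subsection{Sources and their Ruzsa distance}

We describe a source by the operators
$\rho(y)=\Pr[Y=y]\,\rho_{U\mid Y=y}$ and put
$h(\rho):=S(Y\mid U)=S(Y)-I(Y:U)$. Distinct sources, and distinct copies of
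one source, are always independent. Define
\begin{equation}\label{eq:distance}
\dd[\rho_1;\rho_2]:=S(Y_1^{-1}Y_2\mid U_1U_2)
-\tfrac12h(\rho_1)-\tfrac12h(\rho_2).
\end{equation}
This is symmetric in its arguments. A finite nonempty set is identified with
the uniform source on it, with trivial memory. A \emph{$K$-approximate
subgroup} is a finite set $B=B^{-1}$, containing the identity $e$, such that
$B^2$ is covered by at most $K$ left translates of $B$. In particular,
$|B^k|\le K^{k-1}|B|$.

For a single source we write $h=h(\rho)$, $d=\dd[\rho;\rho]$, and
\[
h_k:=S(Y_1\mid Y_1^{-1}Y_2,\dots,Y_1^{-1}Y_k,\,U_1\cdots U_k).
\]

\begin{lemma}[Ruzsa calculus]\label{lem:calculus}
The following inequalities hold.
\begin{enumerate}[label=(\roman*)]
\item $0\le S(Y_1^{-1}Y_2\mid U_1U_2)-h(\rho_i)\le2\dd[\rho_1;\rho_2]$ for
$i=1,2$. Hence $|h(\rho_1)-h(\rho_2)|\le2\dd[\rho_1;\rho_2]$.
\item $\dd[\rho_1;\rho_3]\le\dd[\rho_1;\rho_2]+\dd[\rho_2;\rho_3]$.
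\item $0\le h_k-h_{k+1}\le d$ for all $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on either factor gives the lower bounds in (i). The two
differences add up to $2\dd[\rho_1;\rho_2]$, which gives the upper bounds.
For (ii), write $U=U_1U_2U_3$. Strong subadditivity gives
\begin{align*}
S(Y_1^{-1}Y_2\mid U)+S(Y_2^{-1}Y_3\mid U)
&\ge S(Y_1^{-1}Y_3\mid U)+S(Y_1^{-1}Y_2\mid Y_1^{-1}Y_3,U)\\
&\ge S(Y_1^{-1}Y_3\mid U)+h(\rho_2),
\end{align*}
where the last step conditions on $Y_1,Y_3$. For (iii), the chain rule gives
\[
h_k-h_{k+1}
=S(Y_1^{-1}Y_{k+1}\mid Y_1^{-1}Y_2,\dots,Y_1^{-1}Y_k,\,U_1\cdots U_{k+1})-h.
\]
Dropping the classical conditioning bounds this above by $d$. Conditioning on
$Y_1,\dots,Y_k$ bounds it below by $0$.
\end{proof}

\subsection{Operator fields}

In the rest of this section and in
Sections~\ref{sec:modular}--\ref{sec:small}, we fix one source with a
finite-dimensional memory space $\cH$. We restrict $\cH$ so that
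$\mu:=\sum_y\rho(y)$ is invertible, and we let $\Sigma\subset G$ be the
support of $Y$.

A \emph{field} on $G^k$ is a function from $G^k$ to the operators on
$\cH^{\otimes k}$. Products, adjoints and inequalities are pointwise. All
complex powers of a positive operator are taken on its support. The trace
$\Tr$ includes the sum over $G^k$, and the partial trace $\Tr_j$ includes the
sum over the $j$th argument. Let $\cK_k$ be the space of finitely supported
fields, with $\ip XZ=\Tr X^*Z$ and norm $\norm\cdot$. Such a field is just a
finite block-diagonal matrix.

Translations and the group sum are defined by
\[
X_g(y_1,\dots,y_k):=X(g^{-1}y_1,\dots,g^{-1}y_k),\qquad
\cG X:=\sum_{g\in G}X_g.
\]
The sum is finite at each point when $X\in\cK_k$. For a translation-invariant
field $X$, let $\tr X$ be the sum of $\Tr X(y)$ over the tuples with $y_1=e$.
Then
\begin{equation}\label{eq:unfold}
\tr[X\,\cG Z]=\Tr[XZ],\qquad Z\in\cK_k.
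\end{equation}
Set $\xi:=\rho^{1/2}$ and $\omega_k:=\cG(\rho^{\otimes k})$. The field
$\omega_1$ is the constant $\mu$, and $\Tr_j\omega_k=\omega_{k-1}$. The blocks
of $\omega_k$ are those of the conditioning system in the definition of
$h_k$. Thus
\begin{equation}\label{eq:hk}
h_k=-D(\rho^{\otimes k}\|\omega_k),\qquad
D(\rho\|\mu):=\Tr\rho(\log\rho-\log\mu).
\end{equation}

For $\theta\in\cK_1$ and $\Psi\in\cK_k$, write
$\langle\theta|_1\Psi:=\Tr_1[(\theta^*\otimes I)\Psi]$. Contractions in other
factors are denoted similarly. We use two operator inequalities:
\begin{align}
X=\int a(s)X_s\,ds
&\quad\Longrightarrow\quad
XX^*\le\norm a_{L^1}\int|a(s)|\,X_sX_s^*\,ds,\label{eq:convex}\\
X=\langle\theta|_1\Psi,\quad\norm\theta\le1
&\quad\Longrightarrow\quad XX^*\le\Tr_1\Psi\Psi^*.\label{eq:contract}
\end{align}
The first is Cauchy--Schwarz. For the second, expand
$\Psi=\sum_j\theta_j\otimes X_j$ with orthonormal $\theta_j$, the first of
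which is parallel to $\theta$. Then $\Tr_1\Psi\Psi^*=\sum_jX_jX_j^*$.

For a finite nonempty set $P=P^{-1}$, define
\[
\bar\rho_{P,k}:=\E_{a\in P}\,\rho_a^{\otimes k},\qquad
\gamma_k(P):=\E_{a\in P}\,D(\rho_a^{\otimes k}\|\bar\rho_{P,k}).
\]
If $Z$ is uniform on $P$, then $\gamma_1(P)=S(ZY\mid U)-h$ and
$\gamma_2(P)=S(ZY_1,Y_1^{-1}Y_2\mid U_1U_2)-2h$. By \eqref{eq:distance} and
strong subadditivity,
\begin{equation}\label{eq:gamma}
\dd[\rho;P]=\gamma_1(P)+\tfrac12(h-\log|P|),\qquad
\gamma_2(P)\le\gamma_1(P)+d.
\end{equation}
We therefore seek a large set $P$ of translations about which the translated
source reveals little.

\subsection{The information spectrum}

Let $\sigma=\sum_{r>0}r\Pi_r$ be a state and $\nu=\sum_{m>0}mQ_m$ a positive
operator on a finite-dimensional space, with $\supp\sigma\subset\supp\nu$.
For fields, we restrict to the points where $\sigma\ne0$. The relative
modular operator is given by
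\[
\Delta^zX:=\nu^zX\sigma^{-z}=\sum_{r,m}(m/r)^z\,Q_mX\Pi_r.
\]
The \emph{information spectrum} of $(\sigma,\nu)$ is the random variable
$\lambda$ that equals $\log(r/m)$ with probability
$\norm{Q_m\sigma^{1/2}\Pi_r}^2$; compare \cite{NS}. It satisfies
\begin{equation}\label{eq:spectrum}
\E\lambda=D(\sigma\|\nu),\qquad
\E e^{-z\lambda}=\ip{\sigma^{1/2}}{\Delta^z\sigma^{1/2}}
=\Tr\sigma^{1-z}\nu^z.
\end{equation}
For the pair $(\rho^{\otimes k},\omega_k)$ we write $\Delta_k$ and
$\lambda_k$.

The fidelity is $\Fid(\sigma,\nu)=\norm{\sigma^{1/2}\nu^{1/2}}_1$. On states,
the Bures distance $\bur=\sqrt{2-2\Fid}$ is a metric that contracts under
channels. For states $\sigma,\nu$ and $0\le M\le I$, we use the standard
bounds
\begin{equation}\label{eq:fidelity}
\Fid^2\le\Tr\sigma^{1/2}\nu^{1/2}\le\Fid,\quad
1-\Fid\le\tfrac12\norm{\sigma-\nu}_1\le\bur,\quad
\bigl|\sqrt{\Tr M\sigma}-\sqrt{\Tr M\nu}\bigr|\le\bur.
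\end{equation}

\section{Main theorem}\label{sec:main}

\begin{theorem}[Freiman theorem with quantum memory]\label{thm:main}
There are absolute constants $C,d_0>0$ with the following property. Let
$\rho_1,\rho_2$ be finitely supported sources on a group $G$, with memories on
separable Hilbert spaces. Put $D=\dd[\rho_1;\rho_2]$ and $L=D\log(2+D)$.
\begin{enumerate}[label=(\roman*)]
\item There is an $e^{CL}$-approximate subgroup $B\subset G$ such that
\[
\dd[\rho_i;B]\le CL,\qquad i=1,2.
\]
\item If $D<d_0$, there is a finite subgroup $H\le G$ such that
\[
\dd[\rho_i;H]\le CD,\qquad i=1,2.
\]
\end{enumerate}
Conversely, $D\le\dd[\rho_1;B]+\dd[\rho_2;B]$ for every finite nonempty $B$.
\end{theorem}

\begin{proof}[Proof roadmap]
The converse is Lemma~\ref{lem:calculus}(ii). The same inequality shows that
$\rho=\rho_1$ has doubling $d\le2D$ and that
$\dd[\rho_2;B]\le D+\dd[\rho;B]$. It therefore suffices to treat $\rho$.
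If $d$ is below an absolute threshold, Proposition~\ref{prop:small} gives a
subgroup at distance at most $Cd$. Otherwise $1+d\le Cd$, and
Proposition~\ref{prop:classical} gives a finite set at distance at most
$Cd\log(2+d)$. Lemma~\ref{lem:approx} replaces this set by an approximate
subgroup. Appendix~\ref{app:infinite} extends the distance bounds of both
propositions to infinite-dimensional memories.
\end{proof}

We first record what the classical theory yields once the memory has been
removed.

\begin{corollary}[Nilpotent structure]\label{cor:BGT}
For every $d\ge0$ there is $C_d<\infty$ with the following property. Every
source of doubling at most $d$, on any group, is at distance at most $C_d$
from a coset nilprogression of rank and step at most $C_d$.
\end{corollary}

\begin{proof}
By \cite[Theorem~2.10]{BGT}, if $B$ is a $K$-approximate subgroup, then $B^4$
contains a coset nilprogression $N$ of rank and step $O_K(1)$ with
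$|B|/|N|=O_K(1)$. Hence
$\dd[B;N]\le\log|B^5|-\frac12\log(|B||N|)=O_K(1)$. Apply this to the set in
Theorem~\ref{thm:main}(i) and use the triangle inequality.
\end{proof}

\begin{corollary}[Entropy growth]\label{cor:growth}
Let $\rho$ be a source on $G$ with conditional entropy $h$ and doubling $d$,
and let $\rho'$ be any source on $G$.
\begin{enumerate}[label=(\roman*)]
\item If $G$ is torsion-free, then $\dd[\rho;\rho']\ge c\min\{1,h\}$.
\item If $G$ has prime order $p$, then
$\dd[\rho;\rho']\ge c\min\{1,h,\log p-h\}$.
\item If $G$ is a finite simple group of Lie type of rank $r$, then
\[
d\log(2+d)\ge c_r\min\Bigl\{\log|G|-h,\ \min_{H\ne G}S(HY\mid U)\Bigr\},
\]
where $H$ runs over proper subgroups and $c_r>0$ depends only on $r$.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{thm:main}(ii), because
$\dd[\rho;\{e\}]=h/2$ and, for finite $G$, $\dd[\rho;G]=(\log|G|-h)/2$.

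For (iii), put $L=d\log(2+d)$, take $B$ from Theorem~\ref{thm:main}(i), and
let $Z$ be uniform on $B$. If $B$ generates a proper subgroup $H$, then
$Z^{-1}Y$ determines $HY$. Thus
$S(HY\mid U)\le S(Z^{-1}Y\mid U)-\log|B|\le CL$.
If $B$ generates $G$, we use the product theorem of Pyber and Szab\'o
\cite{PS}; see also \cite{Helfgott,BGTlinear}. It states that $B^3=G$ or
$|B^3|\ge|B|^{1+\varepsilon_r}$, where $\varepsilon_r>0$ depends only on $r$.
Hence $\log(|G|/|B|)\le CL$ or $\log|B|\le CL/\varepsilon_r$. We conclude from
$|h-\log|B||\le CL$, taking $H=\{e\}$ in the last case.
\end{proof}

The theorem also applies to states with no classical register. Let a finite
group act by a projective unitary representation $V$, and let $\varrho$ be a
state. Denote by $\Gamma_B(\varrho)$ the Holevo information of the uniform
ensemble $\{V_b^*\varrho V_b\}_{b\in B}$. Associate with $\varrho$ the source
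in which $Y$ is uniform on $G$ and the memory is in the state
$V_Y^*\varrho V_Y$. Its conditional entropy is $\log|G|-\Gamma_G(\varrho)$.
Conditioning on $Y_1^{-1}Y_2$, respectively on $Z^{-1}Y$, gives
\begin{align}
\dd[\varrho_1;\varrho_2]
&=\Gamma_G(\varrho_1\otimes\varrho_2)
-\tfrac12\Gamma_G(\varrho_1)-\tfrac12\Gamma_G(\varrho_2),\label{eq:rep1}\\
\dd[\varrho;B]
&=\Gamma_B(\varrho)
+\tfrac12\bigl(\log(|G|/|B|)-\Gamma_G(\varrho)\bigr),\label{eq:rep2}
\end{align}
where $G$ acts diagonally on the tensor product. For a subgroup $H$,
\eqref{eq:rep2} reads
\begin{equation}\label{eq:defect}
2\dd[\varrho;H]=\mathsf e_H(\varrho)
:=D\bigl(\varrho\,\big\|\,\E_{g\in H}V_g^*\varrho V_g\bigr)
+S(HY\mid\text{memory}).
\end{equation}
The defect $\mathsf e_H$ vanishes exactly when $\varrho$ is $H$-invariant and
different cosets give orthogonal states. So if a second copy of a state
reveals little more about an unknown group element, the state nearly hides a
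subgroup.

We specialize this to the finite analogue of the experiment in \cite{HZH}.
Let $X$ be a finite abelian group of odd order, and let $A_1,A_2$ have Hilbert
space $\ell^2(X)$. The phase space $G=X\times\widehat X$ acts by
$W(a,\chi)|x\rangle=\chi(x)|x+a\rangle$. The unitary
$|x,y\rangle\mapsto|x+y,x-y\rangle$ maps $A_1A_2$ to outputs $A_+A_-$.

\begin{corollary}[Stable conditional Kac--Bernstein theorem]\label{cor:KB}
Let $\varrho_1,\varrho_2$ be independent states on $A_1U_1$ and $A_2U_2$, with
separable memory spaces, and put $I=I(A_+:A_-\mid U_1U_2)$. If $I<d_0$, then
\[
I\le\min_{H\le G}\bigl(\mathsf e_H(\varrho_1)+\mathsf e_H(\varrho_2)\bigr)
\le CI.
\]
For arbitrary $I$, Theorem~\ref{thm:main}(i) holds with $L=I\log(2+I)$. The
constants do not depend on $X$.
\end{corollary}

\begin{proof}
The mixing unitary conjugates $W(a,\chi)\otimes W(a,\chi)$ to $W(2a,\chi)$
acting on $A_+$. Averaging over all Weyl operators of a system replaces it by
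the maximally mixed state. Therefore
\[
\Gamma_G(\varrho_i)=\log|X|-S(A_i\mid U_i),\qquad
\Gamma_G(\varrho_1\otimes\varrho_2)=\log|X|-S(A_+\mid A_-U_1U_2).
\]
By \eqref{eq:rep1} and the chain rule,
\[
\dd[\varrho_1;\varrho_2]
=S(A_-\mid U_1U_2)-\tfrac12S(A_1\mid U_1)-\tfrac12S(A_2\mid U_2).
\]
Replacing $Y_2$ by $-Y_2$ gives the same formula with $A_+$. The sum of these
two nonnegative distances is $I$, as in \eqref{eq:introKB}. The upper bounds
now follow from Theorem~\ref{thm:main}. Since $H=-H$, each of the two
distances is at most $\dd[\varrho_1;H]+\dd[\varrho_2;H]$, which proves the
lower bound.
\end{proof}

\begin{remark}[The threshold]
Theorem~\ref{thm:main}(ii) fails for large $D$ even without memory. Long
intervals in $\mathbb Z$ have bounded doubling, and their distance from the
only finite subgroup is unbounded.
\end{remark}

\begin{example}[The memory cannot be measured]\label{ex:locking}
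Let $Y=(x,b)$ be uniform on $\mathbb F_2^n\times\mathbb F_2$. The memory holds
$x$ in the computational basis if $b=0$, and in the Hadamard basis if $b=1$.
Then $d\le h=\log2$. Every measurement of $U$ yields information at most
$\frac n2\log2$ about $Y$ \cite{Locking}. By Lemma~\ref{lem:calculus}(i),
every measured version of the source is at distance at least $\frac n4\log2$
from it. The set $B=\{0\}$, however, is at distance $\frac12\log2$.
\end{example}

\section{The approximate modular relation}\label{sec:modular}

At zero doubling, the modular flow of two copies agrees on $\xi\otimes\xi$
with the flow of either copy alone. The copies are independent, so the
information spectrum must be constant. The following lemma is a quantitative
version. Its analytic function and the conclusion \eqref{eq:recovery} come
from the theory of rotated Petz maps \cite{Wilde,JRSWW}. We obtain
\eqref{eq:concentration} by retaining the other boundary line of the strip.

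Put $\psi(u):=u\coth(u/2)-2$. This function is even and convex, and it
satisfies $\psi(u)\ge|u|-2$ and $\psi(u)\ge c\min\{u^2,|u|\}$.

\begin{lemma}[Spectral concentration]\label{lem:concentration}
Let $\sigma$ be a state on a finite-dimensional space. Let $\nu\ge0$ act on
that space and $\omega\ge0$ on its tensor square, with $\Tr_1\omega\le\nu$,
$\Tr_2\omega\le\nu$, and $\supp\sigma^{\otimes2}\subset\supp\omega$. Put
$\delta=D(\sigma^{\otimes2}\|\omega)-D(\sigma\|\nu)$. Then the information
spectrum $\lambda$ of $(\sigma,\nu)$ satisfies
\begin{equation}\label{eq:concentration}
\E\,\psi(\lambda-\E\lambda)\le4\delta,\qquad
\E|\lambda-\E\lambda|\le4\delta+2.
\end{equation}
Moreover, with $z=\frac12+\ii s$,
\begin{equation}\label{eq:recovery}
\Fid(\sigma^{\otimes2},\cR\sigma)\ge1-\frac\delta2,\qquad
\cR X:=\int\frac{\pi\,ds}{2\cosh^2\pi s}\,
\omega^z(\nu^{-z}X\nu^{-\bar z}\otimes I)\omega^{\bar z}.
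\end{equation}
\end{lemma}

\begin{proof}
Let $\theta=\sigma^{1/2}$, and set
\[
\Phi(z):=\omega^z(\nu^{-z}\otimes\sigma^{-z})(\theta\otimes\theta),\qquad
u_1(z):=1-\Rea\ip{\theta\otimes\theta}{\Phi(z)}.
\]
On $\Rea z=0$ we have $\norm{\Phi(z)}\le1$. On $\Rea z=\frac12$,
\begin{equation}\label{eq:PhiPetz}
\Phi(z)\Phi(z)^*\le
\omega^z(\nu^{-z}\sigma\nu^{-\bar z}\otimes I)\omega^{\bar z},
\end{equation}
and the right side has trace at most one because $\Tr_2\omega\le\nu$. Hence
$u_1$ is a bounded harmonic function on the strip $0\le\Rea z\le\frac12$ with
nonnegative boundary values. Also $u_1(0)=0$, and its derivative at $0$ along
the real axis is $\delta$. For $0<x<\frac12$, the Poisson formula is
\[
u_1(x)=\int\frac{\sin2\pi x}{\cosh2\pi s-\cos2\pi x}\,u_1(\ii s)\,ds
+\int\frac{\sin2\pi x}{\cosh2\pi s+\cos2\pi x}\,u_1(\tfrac12+\ii s)\,ds.
\]
Divide by $x$ and let $x\downarrow0$. Fatou's lemma gives
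\begin{equation}\label{eq:poisson}
\int\frac{\pi\,u_1(\ii s)}{\sinh^2\pi s}\,ds
+\int\frac{\pi\,u_1(\frac12+\ii s)}{\cosh^2\pi s}\,ds\le\delta.
\end{equation}
The second integral yields \eqref{eq:recovery}. Indeed,
$|\ip XZ|\le\Fid(XX^*,ZZ^*)$, and the fidelity is monotone and concave in its
second argument, so \eqref{eq:PhiPetz} applies.

For the first integral, consider the unit vectors
\[
a_s=\omega^{-\ii s}(\sigma^{\otimes2})^{1/2+\ii s},\qquad
b_s=\nu^{-\ii s}\sigma^{1/2+\ii s}.
\]
Cyclicity of the trace gives
$\ip{a_s}{b_s\otimes\theta}=\ip{\theta\otimes\theta}{\Phi(\ii s)}$. Thus
$\norm{a_s-b_s\otimes\theta}^2=2u_1(\ii s)$. Exchanging the factors gives a
function $u_2$, also satisfying \eqref{eq:poisson}, with
$\norm{a_s-\theta\otimes b_s}^2=2u_2(\ii s)$. If $\lambda'$ is an independent
copy of $\lambda$, then \eqref{eq:spectrum} gives
\[
1-\E\cos\bigl(s(\lambda-\lambda')\bigr)
=\tfrac12\norm{b_s\otimes\theta-\theta\otimes b_s}^2
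\le2u_1(\ii s)+2u_2(\ii s).
\]
Integrate this using the classical identity
$\int_{\mathbb R}\pi(1-\cos su)\sinh^{-2}(\pi s)\,ds=\psi(u)$. We obtain
$\E\psi(\lambda-\lambda')\le4\delta$, and Jensen's inequality in $\lambda'$
proves \eqref{eq:concentration}.
\end{proof}

Apply the lemma to $(\rho^{\otimes k},\omega_k,\omega_{2k})$, restricted to
$\Sigma^k$ and $\Sigma^{2k}$. By \eqref{eq:hk} and
Lemma~\ref{lem:calculus}(iii), we have $\delta=h_k-h_{2k}\le kd$ and
$|\E\lambda_k+h|\le(k-1)d$. Consequently,
\begin{equation}\label{eq:t}
\E|\lambda_k+h|\le10^{-4}t\quad(k=1,2,3),\qquad t:=10^4(14d+2).
\end{equation}
This value of $t$ is fixed from now on.

\section{Modular smoothing and amplification of overlaps}\label{sec:amplify}

\subsection{A smoothed state of three copies}

Let $\kappa(s)=2\sin^2(ts/2)/(\pi ts^2)$ be the Fej\'er kernel. It is a
probability density with $\int\kappa(s)e^{-\ii su}ds=(1-|u|/t)_+$. Since
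$2\pi t\kappa(s)=(\int_{-t/2}^{t/2}e^{\ii su}du)^2$, Plancherel's theorem
gives $\int|\kappa(s\pm\frac\ii2)|\,ds\le e^{t/2}$. Let $\beta$ be the
probability density proportional to $|\kappa(s\pm\frac\ii2)|$; the sign is
immaterial.

Suppose that $\Phi(z)$ is a finite linear combination of functions $e^{az}$
with $a$ real. Shifting the contour gives
\begin{equation}\label{eq:shift}
\int\kappa(s)\Phi(\ii s)\,ds
=\int\kappa(s\mp\tfrac\ii2)\,\Phi(\pm\tfrac12+\ii s)\,ds.
\end{equation}
Define
\[
E_k:=\int\kappa(s)e^{-\ii sh}\Delta_k^{\ii s}\,ds.
\]
This is a self-adjoint contraction on $\cK_k$. It multiplies the spectral
component with value $\lambda$ by $(1-|\lambda+h|/t)_+$. By \eqref{eq:t}, for
$k\le3$,
\begin{equation}\label{eq:window}
\norm{E_k\xi^{\otimes k}-\xi^{\otimes k}}\le10^{-2},\qquad
\int\kappa(s)\,
\norm{e^{-\ii sh}\Delta_k^{\ii s}\xi^{\otimes k}-\xi^{\otimes k}}^2ds
\le2\cdot10^{-4}.
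\end{equation}
Finally, for $\tau\in\cK_1$ set
\[
\cN(\tau):=\sum_{g\in G}\rho_g\int\beta(s)
\Tr\bigl[\rho_g\,\mu^{-1/2+\ii s}\tau\mu^{-1/2-\ii s}\bigr]\,ds.
\]
The sum is finite. The map $\cN$ is positive, preserves the trace, and
commutes with translations.

\begin{proposition}[Smoothed three-copy state]\label{prop:tensor}
The field $\phi:=(E_1\otimes I\otimes I)E_3\xi^{\otimes3}$ is supported on
$\Sigma^3$ and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\norm\phi\le1$ and $\norm{\phi-\xi^{\otimes3}}\le0.02$.
\item $\Tr_{23}\phi\phi^*\le e^{t-h}\mu$ and
$\cG(\Tr_{23}\phi\phi^*)\le\mu$.
\item If $v\in\cK_1$ and $\Psi=\langle v|_1\phi$, then both partial traces of
$\Psi\Psi^*$ are at most $e^{2t}\cN(vv^*)$.
\end{enumerate}
\end{proposition}

\begin{proof}
All operations are pointwise, which gives the support. Part (i) follows from
\eqref{eq:window}.

Put $\eta=E_3\xi^{\otimes3}$. By \eqref{eq:shift},
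\[
\eta=\int\kappa(s-\tfrac\ii2)\,e^{-h(1/2+\ii s)}\,
\omega_3^{1/2+\ii s}(\rho^{\otimes3})^{-\ii s}\,ds.
\]
Apply \eqref{eq:convex} to this formula and to the unshifted one. This gives
\begin{equation}\label{eq:eta}
\eta\eta^*\le e^{t-h}\omega_3,\qquad
\eta\eta^*\le\int\kappa(s)\,
\omega_3^{\ii s}\rho^{\otimes3}\omega_3^{-\ii s}\,ds.
\end{equation}
Since $\omega_3$ is invariant, the second bound implies
$\cG(\eta\eta^*)\le\omega_3$. Another application of \eqref{eq:convex} gives
$\phi\phi^*\le\int\kappa(s)\mu^{\ii s}\eta\eta^*\mu^{-\ii s}ds$, with $\mu$
acting on the first factor. Part (ii) follows because $\Tr_{23}\omega_3=\mu$.

For (iii), write $\Psi=\langle E_1v|_1\eta$ and shift the contour in the
opposite direction:
\[
E_1v=\int\kappa(s+\tfrac\ii2)\,e^{h(1/2-\ii s)}\,w_s\theta_s\,ds,\qquad
w_s:=\mu^{-1/2+\ii s}v,\quad\theta_s:=\rho^{1/2-\ii s}.
\]
Here $\norm{\theta_s}=1$. The field
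$X_s:=\langle w_s\theta_s|_1\eta$ equals
$\langle\theta_s|_1((w_s^*\otimes I)\eta)$. By \eqref{eq:contract} and
\eqref{eq:eta},
\[
X_sX_s^*\le e^{t-h}\Tr_1[(w_sw_s^*\otimes I)\omega_3]
=e^{t-h}\sum_g\Tr[\rho_gw_sw_s^*]\,\rho_g\otimes\rho_g.
\]
Finally, \eqref{eq:convex} gives
$\Psi\Psi^*\le e^{t+h}\int\beta(s)X_sX_s^*\,ds$. The factors $e^{\pm h}$
cancel, and taking either partial trace proves (iii).
\end{proof}

\subsection{The quadratic iteration}

For positive $\tau\in\cK_1$, of any trace, define the \emph{overlap}
\[
\norm\zeta_\tau:=\max\{|\ip v\zeta|:\ v\in\cK_1,\ \norm v\le1,\ vv^*\le\tau\}.
\]
It increases with $\tau$. The fields with $vv^*\le\tau$ are those of the form
$\tau^{1/2}u$ with $u$ a contraction, so their support function is
$\norm{\tau^{1/2}\zeta}_1$. The support function of the intersection with the
unit ball is an infimal convolution. Thus finite-dimensional convex duality
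gives
\begin{equation}\label{eq:dual}
\norm\zeta_\tau=\min\{\norm a+\norm{\tau^{1/2}b}_1:\ \zeta=a+b\}.
\end{equation}

We now run the tensor power iteration \cite{HOPM} on $\phi$:
\[
\zeta_0:=\xi,\qquad
\tilde\zeta_{j+1}:=\langle\zeta_j\otimes\zeta_j|_{23}\,\phi,\qquad
\zeta_{j+1}:=\tilde\zeta_{j+1}/\norm{\tilde\zeta_{j+1}}.
\]

\begin{proposition}[Squaring of overlaps]\label{prop:square}
The iteration is well defined, and $|\ip{\zeta_j}\xi|\ge0.99$ for all $j$.
For $j\ge1$, the state $\zeta_j\zeta_j^*$ is supported on $\Sigma$ and
satisfies
\begin{equation}\label{eq:bounded}
\zeta_j\zeta_j^*\le2e^{t-h}\mu,\qquad\cG(\zeta_j\zeta_j^*)\le2\mu.
\end{equation}
For every $j\ge0$ and every positive $\tau\in\cK_1$,
\begin{equation}\label{eq:square}
\norm{\zeta_{j+1}}_\tau\ge e^{-3t}
\quad\Longrightarrow\quad
\norm{\zeta_{j+1}}_\tau\le4\norm{\zeta_j}_{\tau'}^2,
\qquad\tau':=e^{10t}\cN(\tau).
\end{equation}
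\end{proposition}

\begin{proof}
By Proposition~\ref{prop:tensor}(i), $\tilde\zeta_{j+1}$ is within $0.02$ of
$\ip{\zeta_j}\xi^2\xi$. If $|\ip{\zeta_j}\xi|\ge0.99$, then
$\norm{\tilde\zeta_{j+1}}\ge0.96$, and the component of $\zeta_{j+1}$
orthogonal to $\xi$ has norm at most $0.03$. This proves the first assertion
by induction. The bounds \eqref{eq:bounded} follow from \eqref{eq:contract}
and Proposition~\ref{prop:tensor}(ii).

Let $\norm v\le1$ and $vv^*\le\tau$, and put $\Psi=\langle v|_1\phi$. Then
$\norm\Psi\le1$ and
$\ip v{\tilde\zeta_{j+1}}=\ip{\zeta_j\otimes\zeta_j}\Psi$. By
Proposition~\ref{prop:tensor}(iii), both partial traces of $\Psi\Psi^*$ are at
most $e^{-8t}\tau'$.

Put $x=\norm{\zeta_j}_{\tau'}\le1$. By \eqref{eq:dual}, we can write
$\zeta_j=a+b$ with $\norm a\le x$ and $\norm{\tau'^{1/2}b}_1\le x$. Expand
\[
\zeta_j\otimes\zeta_j=a\otimes a+b\otimes\zeta_j+a\otimes b.
\]
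The first term contributes at most $x^2$ to the inner product with $\Psi$. In
each of the other two terms, first contract $\Psi$ with $\zeta_j$ or with $a$.
By \eqref{eq:contract}, the resulting field $X$ satisfies
$XX^*\le e^{-8t}\tau'$, so $|\ip bX|\le e^{-4t}x$. Maximizing over $v$ and
normalizing, we obtain
\[
\norm{\zeta_{j+1}}_\tau\le2x^2+4e^{-4t}.
\]
Under the hypothesis of \eqref{eq:square}, the last term is at most half of
the left side. This proves \eqref{eq:square}.
\end{proof}

\section{Reconstruction of a classical set}\label{sec:reconstruct}

\subsection{Many small overlaps}

We next show that each iterate has a small but controlled overlap with many
translates of a single reference.

\begin{proposition}[Weak almost periods]\label{prop:seed}
For each $j\ge1$ there are a positive $\tau\in\cK_1$ with $\Tr\tau\le1$ and a
set $P=P^{-1}\subset\Sigma\Sigma^{-1}$ such that
\[
|P|\ge e^{h-4t},\qquad\norm{\zeta_j}_{\tau_g}\ge e^{-3t}\quad(g\in P).
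\]
\end{proposition}

\begin{proof}
Write $\zeta=\zeta_j$ and $\sigma=\zeta\zeta^*$. Define
\[
m:=\tfrac12e^{h-t}\mu^{-1/2}\sigma\mu^{-1/2},\qquad f(g):=\Tr\sigma m_g.
\]
The function $f$ is supported on $\Sigma\Sigma^{-1}$, and $f(g^{-1})=f(g)$.
By \eqref{eq:bounded},
\begin{equation}\label{eq:first}
0\le m\le I,\qquad0\le f\le1,\qquad\sum_gf(g)\le e^{h-t}.
\end{equation}
With $R=\mu\otimes\mu$ and $\Omega=\cG(\sigma\otimes\sigma)$, identity
\eqref{eq:unfold} gives
\begin{equation}\label{eq:second}
\sum_gf(g)^2=\tfrac14e^{2h-2t}\tr\bigl[(R^{-1/4}\Omega R^{-1/4})^2\bigr].
\end{equation}

To bound this from below, consider the invariant contraction
\[
T:=\int\kappa(s)e^{-\ii sh}R^{\ii s}\omega_2^{-\ii s}\,ds,
\qquad\Lambda:=TT^*.
\]
If $W_s=e^{-\ii sh}\Delta_1^{\ii s}$, then
\[
e^{-\ii sh}R^{\ii s}\omega_2^{-\ii s}\xi^{\otimes2}
=(W_s\otimes W_s)\,e^{\ii sh}\Delta_2^{-\ii s}\xi^{\otimes2}.
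\]
Telescoping over the three contractions and using \eqref{eq:window}, we get
$\norm{T\xi^{\otimes2}-\xi^{\otimes2}}\le0.05$. Therefore
\[
\tr\Lambda\Omega=\norm{T^*\zeta^{\otimes2}}^2
\ge|\ip{\zeta^{\otimes2}}{T\xi^{\otimes2}}|^2\ge0.93^2.
\]
On the other hand, \eqref{eq:shift} and \eqref{eq:convex} give
\[
\Lambda\le e^{t+h}\int\beta(s)\,R^{-1/2+\ii s}\omega_2R^{-1/2-\ii s}\,ds.
\]
Since $\tr\omega_2=1$ and $\Lambda\le I$, it follows that
\[
\tr[(R^{1/4}\Lambda R^{1/4})^2]\le\tr R\Lambda^2\le\tr R\Lambda\le e^{t+h}.
\]
By Cauchy--Schwarz, the trace in \eqref{eq:second} is at least
$e^{-t-h}(\tr\Lambda\Omega)^2\ge\frac12e^{-t-h}$. Hence
$\sum_gf(g)^2\ge\frac18e^{h-3t}$.

Let $P=\{g:f(g)\ge\frac1{16}e^{-2t}\}$. By \eqref{eq:first}, the elements
outside $P$ contribute at most $\frac1{16}e^{h-3t}$ to $\sum_gf(g)^2$. Thus
$|P|\ge\frac1{16}e^{h-3t}\ge e^{h-4t}$.

Finally, set $\tau=2e^{t-h}m\mu m$. Then
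$\Tr\tau\le2e^{t-h}\Tr m\mu=1$. For $g\in P$, the field $v=m_g\zeta$ has norm
at most one, and $vv^*\le\tau_g$ by \eqref{eq:bounded}. Moreover,
$\ip v\zeta=f(g)\ge e^{-3t}$.
\end{proof}

\subsection{From overlaps to entropy}

\begin{proposition}[Classical model]\label{prop:classical}
There is a nonempty set $P=P^{-1}\subset\Sigma\Sigma^{-1}$ with
\[
\log|P|\ge h-C(1+d),\qquad\gamma_1(P)\le C(1+d)\log(2+d).
\]
In particular, $\dd[\rho;P]\le C(1+d)\log(2+d)$.
\end{proposition}

\begin{proof}
Put $J=\lceil\log_2(3t)\rceil$, and take $\tau$ and $P$ from
Proposition~\ref{prop:seed} with $j=J$. Let $\tau^{(i)}=e^{10ti}\cN^i(\tau)$.
Fix $g\in P$ and write $x_i=\norm{\zeta_{J-i}}_{\tau^{(i)}_g}$. We claim that
\[
4x_i\ge(4e^{-3t})^{2^{-i}},\qquad0\le i\le J.
\]
This holds for $i=0$. If it holds for some $i<J$, then $x_i\ge e^{-3t}$. Since
$\cN$ commutes with translations, \eqref{eq:square} gives
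$4x_{i+1}\ge\sqrt{4x_i}$. This proves the claim, and in particular
$x_J\ge1/(4e)>1/11$. Translating by $g^{-1}$ and using $P=P^{-1}$, we obtain
\begin{equation}\label{eq:constant}
\norm{\xi_a}_{\tau^{(J)}}\ge\tfrac1{11}\quad(a\in P),\qquad
M:=\Tr\tau^{(J)}\le e^{10tJ}.
\end{equation}

We convert \eqref{eq:constant} into an entropy bound by a second use of
Lemma~\ref{lem:concentration}. Put $\hat\tau=\tau^{(J)}/M$ and
\[
\nu:=\tfrac12(\bar\rho_{P,1}+\hat\tau),\qquad
\omega:=\tfrac12(\bar\rho_{P,2}+\hat\tau\otimes\hat\tau),\qquad
\delta_a:=D(\rho_a^{\otimes2}\|\omega)-D(\rho_a\|\nu).
\]
Both marginals of $\omega$ equal $\nu$. We have
$\E_aD(\rho_a\|\nu)=\gamma_1(P)+D(\bar\rho_{P,1}\|\nu)\ge\gamma_1(P)$.
Operator monotonicity of the logarithm gives
$\E_aD(\rho_a^{\otimes2}\|\omega)\le\gamma_2(P)+\log2$. Hence
$\E_a\delta_a\le d+1$ by \eqref{eq:gamma}.

Let $\lambda$ and $\Delta$ be the information spectrum and modular operator of
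$(\rho_a,\nu)$, and put $u=\log(2\cdot22^2M)$. Split $\xi_a=\xi'+\xi''$ into
its spectral parts with $\lambda\le u$ and $\lambda>u$. Then
\[
\norm{\xi'}^2=\Pr[\lambda\le u],\qquad
\norm{\nu^{1/2}\xi''}_1=\norm{(\Delta^{1/2}\xi'')\xi_a}_1\le e^{-u/2}.
\]
Since $\tau^{(J)}\le2M\nu$, equations \eqref{eq:dual} and \eqref{eq:constant}
give
\[
\tfrac1{11}\le\Pr[\lambda\le u]^{1/2}+\sqrt{2M}\,e^{-u/2}
=\Pr[\lambda\le u]^{1/2}+\tfrac1{22}.
\]
Thus $\Pr[\lambda\le u]\ge22^{-2}$. By \eqref{eq:concentration},
\[
D(\rho_a\|\nu)=\E\lambda\le u+22^2(4\delta_a+2).
\]
Averaging over $a\in P$ gives $\gamma_1(P)\le10tJ+C(1+d)$, as required. The
last assertion follows from \eqref{eq:gamma}.
\end{proof}

\begin{remark}
The logarithm in Theorem~\ref{thm:main} is the number $J$ of squarings. Every
other step costs $O(1+d)$.
\end{remark}

\section{Linear stability for small doubling}\label{sec:small}

It remains to remove the additive constant when $d$ is small. The initial
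comparison of a fidelity with its square, through a recovery map, follows an
idea used by Hirche and Reeb \cite{HR} for binary sources.

\begin{proposition}[A nearby subgroup]\label{prop:small}
There is an absolute $d_1>0$ such that, if $d<d_1$, some finite subgroup
$H\subset\Sigma\Sigma^{-1}$ satisfies $\dd[\rho;H]\le Cd$.
\end{proposition}

\begin{proof}
We assume throughout that $d$ is below a sufficiently small absolute constant.

\smallskip\noindent\emph{The subgroup.}
Formula \eqref{eq:recovery}, with $\omega=\omega_2$ and $\nu=\mu$, defines a
channel $\cR:\cK_1\to\cK_2$ that commutes with translations. By
Lemma~\ref{lem:concentration}, $\bur(\cR\rho_g,\rho_g^{\otimes2})\le\sqrt d$
for all $g$. Applying $\cR$ repeatedly to the last output gives covariant
channels $\cR_k$ with
\begin{equation}\label{eq:clone}
\bur(\cR_k\rho_g,\rho_g^{\otimes k})\le(k-1)\sqrt d.
\end{equation}
Write $F=\Fid(\rho,\rho_g)$ and $b=\bur(\rho,\rho_g)$. Then
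\[
b\sqrt{1+F}=\bur(\rho^{\otimes2},\rho_g^{\otimes2})\le b+2\sqrt d,
\qquad\text{so}\qquad bF\le6\sqrt d.
\]
Let $H$ be the set of $g$ with $F>\frac12$, equivalently $b<1$. It follows
that
\begin{equation}\label{eq:dichotomy}
\bur(\rho,\rho_g)\le12\sqrt d\quad(g\in H),\qquad
\Fid(\rho,\rho_g)\le6\sqrt d\quad(g\notin H).
\end{equation}
The Bures distance is a translation-invariant metric, so $H$ is a subgroup
once $24\sqrt d<1$. It is contained in $\Sigma\Sigma^{-1}$. By
\eqref{eq:gamma}, we must show that $\gamma_1(H)\le Cd$ and
$h\le\log|H|+Cd$.

Put $\ell(u)=1/(1+e^{-u})$. Since $\ell'$ and $\ell''$ are bounded,
$|\ell(x+u)-\ell(x)-u\ell'(x)|\le C\psi(u)$. In the setting of
Lemma~\ref{lem:concentration}, we therefore have
\begin{equation}\label{eq:logistic}
|\E\ell(\lambda+y)-\ell(\E\lambda+y)|\le C\delta,\qquad y\in\mathbb R.
\end{equation}

\smallskip\noindent\emph{Near invariance.}
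Let $\lambda$ be the information spectrum of $(\rho,\bar\rho_{H,1})$, and take
$\omega=\bar\rho_{H,2}$. By $H$-invariance, $\E\lambda=\gamma_1(H)$ and
$\delta=\gamma_2(H)-\gamma_1(H)\le d$. The variable $x=e^{-\lambda/2}$
satisfies $\E x^2\le1$. By \eqref{eq:fidelity}, \eqref{eq:dichotomy} and
concavity of the fidelity, it also satisfies $\E x\ge1-144d$. Now
\[
\ell(\lambda)=\frac1{1+x^2}\le1-\frac x2+\frac{(1-x)^2}4,
\]
so $\E\ell(\lambda)\le\frac12+144d$. By \eqref{eq:logistic},
$\ell(\gamma_1(H))\le\frac12+Cd$. Hence $\gamma_1(H)\le Cd$.

\smallskip\noindent\emph{A rough bound on $|H|$.}
Take $P$ from Proposition~\ref{prop:classical}, so that $\log|P|\ge h-C$ and
$\gamma_1(P)\le C$. Jensen's inequality and \eqref{eq:spectrum} give
$\E_{a\in P}\ip{\xi_a}{\bar\rho_{P,1}^{1/2}}\ge e^{-\gamma_1(P)/2}$. Therefore
\[
e^{-C}\le\norm{\E_{a\in P}\xi_a}^2
\le\E_{a,a'\in P}\,\Fid(\rho_a,\rho_{a'})\le\frac{|H|}{|P|}+6\sqrt d.
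\]
Thus $\log|H|\ge h-C$, and
\[
S(HY\mid U)=h+\gamma_1(H)-\log|H|\le C.
\]
The optimal guessing probability is at least $e^{-S(HY\mid U)}$, because the
conditional min-entropy is at most the conditional entropy
\cite{Tomamichel}. So some measurement $\{N_{Hy}\}$ on $U$ guesses $HY$ with
probability at least an absolute constant $c_1>0$.

\smallskip\noindent\emph{Decoding the coset.}
A \emph{decoder} is a family of positive fields $M^q$ on $G$, indexed by the
left cosets $q=gH$, with $\sum_qM^q\le I$ and $(M^q)_g=M^{gq}$. It is a
covariant measurement that estimates $gH$ from $\rho_g$ and may abstain. Its
error is $1-\Tr\rho M^H$. Let $\varepsilon$ be the infimum of the errors. The
decoder $M^{gH}(y)=N_{Hg^{-1}y}$ has error at most $1-c_1$.

Fix $n$ with $(1-c_1)^n\le\frac1{40}$, and suppose first that $n+n^2$ copies
of $\rho$ are available. Apply this decoder to $n$ of them to obtain a list of
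cosets. Write $\bar\rho_q=\E_{g\in q}\rho_g$, and let $\Pi_{q,q'}$ project
onto the positive part of $\bar\rho_q-\bar\rho_{q'}$. For every ordered pair
of distinct listed cosets, test a fresh copy with $\Pi_{q,q'}$. Output $q$ if
it is the only listed coset all of whose tests $\Pi_{q,q'}$ accept, and
abstain if there is no such coset.

For $q\ne H$, equations \eqref{eq:fidelity} and \eqref{eq:dichotomy} give
$\frac12\norm{\bar\rho_H-\bar\rho_q}_1\ge1-30\sqrt d$. Hence
$\Tr\rho\,\Pi_{H,q}\ge1-42\sqrt d$ and $\Tr\rho\,\Pi_{q,H}\le42\sqrt d$. The
procedure is covariant, so composing it with $\cR_{n+n^2}$ gives a decoder. By
\eqref{eq:clone},
\[
\varepsilon\le\tfrac1{40}+(43n^2+n)\sqrt d\le\tfrac1{20}.
\]
Next apply $\cR_3$, run a nearly optimal decoder on each output, and take the
majority. By \eqref{eq:clone} and the last inequality in \eqref{eq:fidelity},
\[
\varepsilon\le\bigl(\sqrt{3\varepsilon^2}+2\sqrt d\bigr)^2
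\le6\varepsilon^2+8d.
\]
Since $\varepsilon\le\frac1{20}$, this implies $\varepsilon\le12d$.

\smallskip\noindent\emph{The sharp bound on $|H|$.}
Let $M=M^H$ belong to any decoder. Covariance gives $M(y)=M^{y^{-1}H}(e)$, so
$\Tr\mu M\le|H|$. Apply the inequality
$\ip\xi{K^{-1}\xi}\ge2\Rea\ip\xi v-\ip v{Kv}$ with $K=I+\Delta_1/|H|$ and
$v=\frac12M\xi$. It gives
\[
\E\ell(\lambda_1+\log|H|)
\ge\Tr\rho M-\tfrac14\Tr\rho M^2-\frac{\Tr\mu M^2}{4|H|}
\ge\Tr\rho M-\tfrac12.
\]
Optimizing over decoders, the left side is at least $\frac12-12d$. By
\eqref{eq:logistic}, $\ell(\log|H|-h)\ge\frac12-Cd$. Hence
$h\le\log|H|+Cd$.
\end{proof}

\section{Conclusion}

A finitely supported source of doubling $d$, on any group and with any
separable quantum memory, is within distance $O(d\log(2+d))$ of a classical
approximate subgroup. For small $d$ it is within $O(d)$ of a subgroup. This
gives a substitute for conditioning on the side information, and it carries
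the classical inverse theorems over to quantum memories with constants
independent of the memory.

Two questions remain open here. The first is whether the logarithm can be
removed in all groups. The second is the corresponding statement for
continuous groups, including the bosonic phase space of \cite{HZH}, which our
finitely supported setting does not cover.

\appendix
\bigskip
\begin{center}\Large\bfseries Appendices\end{center}

\section{From a finite set to an approximate subgroup}

This step is classical. Its first half adapts an argument of Green, Manners
and Tao \cite{GMT} to noncommutative groups.

\begin{lemma}\label{lem:approx}
If $P$ is a finite nonempty set and $\dd[\rho;P]\le L$, then there is an
$e^{C(1+L)}$-approximate subgroup $B$ with $\dd[\rho;B]\le C(1+L)$.
\end{lemma}

\begin{proof}
Let $k=\dd[P;P]\le2L$. Let $Z,Z'$ be independent and uniform on $P$, and let
$q$ be the law of $Z'^{-1}Z$. The function
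\[
r(y):=-\E\log q(y^{-1}Z)-\log|P|,\qquad y\in P,
\]
is a relative entropy, hence nonnegative, and its mean is $k$. Thus
$P_0=\{y\in P:r(y)\le2k\}$ has at least $|P|/2$ elements. If $X$ takes values
in $P_0$ and is independent of $Z$, then
\begin{equation}\label{eq:goodset}
S(X^{-1}Z)\le-\E\log q(X^{-1}Z)\le\log|P|+2k.
\end{equation}
Choose a pair $(X,X')$ in $P_0\times P_0$, independent of $Z$, such that
$X^{-1}X'$ is uniform on $P_0^{-1}P_0$. Then
\[
S(X^{-1}Z)+S(X'^{-1}Z)\ge S(X^{-1}X',X'^{-1}Z)\ge S(X^{-1}X')+\log|P|.
\]
Hence $|P_0^{-1}P_0|\le2e^{4k}|P_0|$.

We use Tao's product set theorem \cite[Theorem~4.6]{TaoProduct} in the
following form. If $|P_0^{-1}P_0|\le K|P_0|$ and $K\ge2$, then $P_0$ is
covered by at most $K^C$ right translates of a $K^C$-approximate subgroup $B$
with $|B|\le K^C|P_0|$. Take $K=2e^{4k}$, and choose $P_1=P_0\cap Bx$ with
$|P_1|\ge K^{-C}|P_0|$. Then \eqref{eq:goodset} gives
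$\dd[P_1;P]\le C\log K$. Also
\[
\dd[P_1;B]\le\log|x^{-1}B^2|-\log|P_1|\le C\log K.
\]
The triangle inequality completes the proof.
\end{proof}

\section{Infinite-dimensional memories}\label{app:infinite}

Let $(e_n)$ be an orthonormal basis of the memory space, and let $\Pi_n$
project onto its first $n$ vectors. Apply to the memory the channel
\[
X\longmapsto\Pi_nX\Pi_n+\Tr[(I-\Pi_n)X]\,|e_1\rangle\langle e_1|.
\]
The resulting sources $\rho^{(n)}$ have the same support $\Sigma$ and converge
to $\rho$ in trace norm. The conditional entropy of a finite-dimensional
system is trace-norm continuous, whatever the dimension of the conditioning
system \cite{Winter}. Hence the doubling of $\rho^{(n)}$ converges to $d$, and
$\dd[\rho^{(n)};P]\to\dd[\rho;P]$ for each finite set $P$.

The sets supplied by Propositions~\ref{prop:classical} and~\ref{prop:small}
lie in the fixed finite set $\Sigma\Sigma^{-1}$. They are therefore constant
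along a subsequence. Passing to the limit proves both distance bounds for
$\rho$, with the same constants.

\end{document}
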